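# The Sharp Sample Complexity of Exact Rank Aggregation from Pairwise Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How many randomly drawn pairwise comparisons are needed to recover an optimal ranking of $n$ items exactly? Rajkumar and Agarwal (2014) gave an upper bound under a 'generalized low-noise' (GLN) condition. Their bound involves an SVM margin, and both it and later bounds for the Copeland rule depend on the least informative of all pairs. We assume only that preferences are acyclic, and that each of the $n-1$ pairs *adjacent* in the optimal ranking carries Hellinger information at least $I$ per draw. We first show that $(2+o(1))\ln(n/\delta)/I$ comparisons suffice for exact recovery with probability $1-\delta$, however the remaining pairs behave. Next, we show that polynomial time suffices to reach the constant $2+\epsilon$ when $\delta\le 1/n$, and to come within a factor $2+o(1)$ of the bound for every $\delta$. Finally, we show that no algorithm can improve the constant 2, even under the GLN condition.

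## 1. Introduction

Combining pairwise comparisons into a single ranking is an old problem in social choice and statistics. In the model of Rajkumar and Agarwal (2014), pairs are drawn i.i.d. from an unknown distribution $\mu$, outcomes follow an unknown preference matrix $\mathbf P$, and one seeks the ranking with the least expected pairwise disagreement. Their main result (Theorem 20) is that under the GLN condition, an SVM-based algorithm finds this ranking with probability $1-\delta$ from

$$O\Big(\Big(\frac{n}{r^2}+\frac1{\gamma^2}\Big)\frac{\ln(n/\delta)}{\mu_{\min}^2}\Big)$$

comparisons. Here $r$ is a margin, $\gamma=\min_{i\ne j}|P_{ij}-\frac12|$, and $\mu_{\min}=\min_{i<j}\mu_{ij}$.

In this paper we determine the minimax sample complexity, including its leading constant, under a weaker condition. Let $I_{ij}=\mu_{ij}(\sqrt{P_{ij}}-\sqrt{P_{ji}})^2$, and let $I$ be the least $I_{ij}$ over pairs adjacent in the optimal ranking. The answer is $(2+o(1))\ln(n/\delta)/I$. Non-adjacent pairs may be tied, never sampled, or far more decisive than adjacent ones. One always has $I\ge2\mu_{\min}\gamma^2$, and $I$ can be much larger. For example, if only near neighbours are compared, uniformly and with constant gaps, our bound is $O(n\ln(n/\delta))$, while bounds involving $\mu_{\min}$ are infinite.

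| Algorithm | Condition | Comparisons | Polynomial time |
|---|---|---|---|
| SVM-RankAggregation | GLN | displayed above | yes |
| Copeland | acyclic, all $I_{ij}>0$ | $\ln(n^2/\delta)/\min_{i\neq j}I_{ij}$ | yes |
| Screen-and-Duel (Theorem 4) | acyclic, $I>0$ | $(2+o(1))\ln(n/\delta)/I$ | no |
| Greedy (Theorem 8) | acyclic, $I>0$ | $(2+o(1))\ln(n^2/\delta)/I$ | yes |
| List version (Theorem 8) | acyclic, $I>0$, $\delta\le1/n$ | $(2+\epsilon)\ln(n/\delta)/I$ | yes |
| Any algorithm (Theorem 9) | even under GLN | at least $(2-o(1))\ln(n/\delta)/I$ | |

*Figure 1. Sample sizes for exact recovery. The last four rows are proved here.*

**Related Work.** The Copeland rule was analyzed for this model by Rajkumar et al. (2015), and under strict stochastic transitivity by Korba et al. (2017). Its entry in Figure 1 is the union bound for getting every empirical majority right. Other results for passive sampling assume separated Borda scores (Shah & Wainwright, 2018), a parametric model (Chen et al., 2022), or a common gap on all pairs (Braverman & Mossel, 2008; Mao et al., 2018). Lou et al. (2022) obtained bounds involving only adjacent gaps, for a learner that chooses its queries.

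The work closest to our threshold is that of Bagaria et al. (2020) on hidden Hamiltonian cycles and paths. If all non-adjacent pairs are tied and equally likely, our problem is a directed version of theirs, and their Rényi divergence criterion suggests the constant 2. Like them, we compare two solutions along alternating cycles, and our greedy rule loses the same factor of two as their nearest-neighbour rule. However, their analysis needs all edges off the path to follow one noise distribution. Here any forward pair can imitate an adjacent one, and such apparently helpful changes are known to shift thresholds in other problems (Moitra et al., 2016). Our proofs also use two classical ideas: union bounds weighted by description length (Blumer et al., 1987) and topological sorting by removing sources (Kahn, 1962).

**Summary and Organization.** Section 2 fixes notation, and Section 3 studies the matrix of p-values that our algorithms use. Section 4 gives the condition, the algorithms and their convergence guarantees. Section 5 gives the lower bound. Proofs are in the supplementary material.

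## 2. Preliminaries, Notation, and Background

**Setup.** The learner sees $m$ independent comparisons among the items $[n]$. The pair $\{i,j\}$ is drawn with probability $\mu_{ij}$, and then $j$ wins with probability $P_{ij}=1-P_{ji}$; also $P_{ii}=0$. Thus $w_{ij}=\mu_{ij}P_{ji}$ is the probability that a draw reports "$i$ beats $j$". A ranking $\sigma$ puts item $i$ in position $\sigma(i)$. It is *optimal* if it minimizes

$$\mathrm{er}[\sigma]=\sum_{i\ne j}w_{ji}\,\mathbf 1(\sigma(i)<\sigma(j)).$$

**Notation.** Throughout, $n\ge3$, $0<\delta\le\frac14$, and $C$ denotes absolute constants. Put

$$\ell=\ln(n/\delta),\qquad L=\big\lceil e^{C_0\sqrt\ell}\big\rceil,\qquad \kappa=\frac{\delta}{nL^{22}},$$

where $C_0$ is a sufficiently large absolute constant. In particular, each fixed polynomial in $\ell$ and $\ln L$ that occurs below is at most $L^{1/4}$.

Every ranking is extended by a first item $0$ and a last item $n+1$. An *arc* is an ordered pair $(c,t)$ of distinct items with $c\ne n+1$ and $t\ne0$. Relative to $\sigma$, it is

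- a *link* if $t$ immediately follows $c$;
- a *chord* if $t$ follows $c$, but not immediately;
- a *back arc* if $t$ precedes $c$.

Links and chords are *forward* arcs.

For rankings $\sigma\ne\tau$, let $D$ be the set of items whose predecessors in $\sigma$ and $\tau$ differ. A link of either ranking is *reversed* if it is a back arc of the other. Let $A\subseteq D$ and $B\subseteq D$ be the sets of heads of reversed links of $\sigma$ and of $\tau$, respectively. Both are nonempty. Define

$$N=N(\sigma,\tau)=|D|,\qquad K=K(\sigma,\tau)=|A|+|B|\in[2,2n].$$

The two rankings are *near* if $N\le LK$.

**Background Results.** Cutting either ranking just before each item of $D$ gives the same $N+1$ *blocks*. Cutting $\sigma$ at its reversed links gives at most $K$ *rows*, and cutting $\tau$ at its reversed links gives at most $K$ *columns*.

*A row and a column share at most one block.* Indeed, if $x$ and $y$ lie in both, then the $\sigma$-interval between them is increasing in $\tau$, so it lies in the $\tau$-interval between them, and conversely. The two intervals are therefore the same sequence. In particular, $N\le K^2$.

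We use the standard Poisson reduction. Draw $m'\sim\mathrm{Poisson}(m)$ conditioned on $m'\le m$, and keep the first $m'$ comparisons. The conditioning event has probability at least $\frac12$. It therefore suffices to obtain error $\delta/2$ in the model where the counts $X_{ij}$ of "$i$ beats $j$" are independent Poisson variables with means $mw_{ij}$.

A *sample of strength $h$* consists of such counts with means $m_1w_{ij}$, where $m_1I\ge h$. If $mI\ge\sum_kh_k$, then assigning comparisons at random in proportions $h_k$ gives independent samples of strengths $h_k$. This does not require knowing $I$.

## 3. Properties of the Evidence Matrix U

Given a sample, let $T=X_{ij}+X_{ji}$ and $Y\sim\mathrm{Binomial}(T,\frac12)$. The *value* of the arc $(i,j)$ is the conditional sign-test p-value

$$U_{ij}=\Pr\nolimits_Y\big(Y\ge X_{ij}\mid Y\ge T/2\big).$$

A small value is evidence that $i$ precedes $j$. Arcs out of $0$ or into $n+1$ have value $0$.

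**Lemma 1.** *Suppose that $w_{ij}\ge w_{ji}$ whenever $\sigma^*(i)<\sigma^*(j)$, and that $I_{ij}\ge I$ for pairs adjacent in $\sigma^*$. For a sample of strength $h$, the following hold relative to $\sigma^*$.*

1. *The forward values are independent. Given all of them, the back values are independent, and each satisfies $\Pr(U\le u)\le u$ for all $u\ge0$.*
2. *Every link has $\mathbf E[U_{ij}]\le2e^{-h/2}$.*
3. *For $i,j\in[n]$, $\mathbf E[\operatorname{sign}(X_{ij}-X_{ji})]$ is at least $1-e^{-h}$ on links and at most $0$ on back arcs.*

The lemma places no restriction on the size of chord values. Our arguments will hold for every fixed choice of them.

## 4. Chain Condition

**Definition 2 (Chain condition).** *We say $(\mu,\mathbf P)$ satisfies the* chain condition at level $I>0$ *if there is a ranking $\sigma^*$ such that $w_{ij}\ge w_{ji}$ whenever $\sigma^*(i)<\sigma^*(j)$, and $I_{ij}\ge I$ whenever $\sigma^*(j)=\sigma^*(i)+1$, for $i,j\in[n]$.*

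Recall that $\mathbf P$ satisfies the GLN condition if, for some $\boldsymbol\alpha\in\mathbb R^n$, $P_{ij}>P_{ji}$ implies $\sum_k\alpha_kP_{kj}>\sum_k\alpha_kP_{ki}$.

**Lemma 3.** *Under the chain condition, $\sigma^*$ is the unique optimal ranking. The GLN condition with $\mu_{\min},\gamma>0$ implies the chain condition at level $2\mu_{\min}\gamma^2$. Conversely, the chain condition with $\mu_{\min}>0$ and $\mathbf P$ invertible implies the GLN condition.*

### 4.1. New Algorithm: Screen-and-Duel

Two rankings can be tested against each other on their $K$ reversed links. A plain union bound over these tests is too costly. We weight it using a random process that reads only the chords of one ranking and tries to guess the other. One direction of guessing may be hard, but we will show that the two directions cannot both be hard.

For this algorithm, replace every value $U$ by $\max(U,\kappa)$. Define

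$$u_0=\frac1{nL^7},\qquad \mathcal U=\{2^iu_0: i\ge0,\ 2^iu_0<2\},\qquad \lambda(u)=\lceil L\max(1,nu)\rceil .$$

A *$u$-chord* is a chord of value at most $u$.

**The guessing process $G(\sigma,K)$.** In this definition, chords are those of $\sigma$, and $c^+$ is the successor of $c$ in $\sigma$. The process places items one at a time, starting with $0$. An item $t$ may receive one *tag*, which determines when, while unplaced, it is *called*:

- $\mathrm{fixed}(c)$: $t$ is called when the last placed item is $c$.
- $\mathrm{count}(u,r)$, with $u\in\mathcal U$ and $0\le r\le n$: $t$ is called when the last placed item sends a $u$-chord to $t$ and exactly $r$ unplaced items do so.
- $\mathrm{free}$: $t$ is never called.

A *standard tag* is $\mathrm{count}(u_0,0)$ with probability $1-1/L$, is free with probability $1/(2L)$, and is each other $\mathrm{count}(u,r)$ with probability $1/(L^2(r+1))$. A *jump* places one unplaced free item, choosing each with probability $1/(LK)$.

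All unassigned probability goes to aborting. The process also aborts if an instruction is impossible, if two items are called at once, if an item is tagged twice, or if more than $\min(LK,K^2)$ items are tagged.

*Phase 1.* Make each item of $[n]$ a *seed* independently with probability $K/(4n)$. From each seed $t$, run the following walk.

- With probability $\frac12$, give $t$ a standard tag and stop.
- Otherwise, choose $u\in\mathcal U$ and then $r\in\{1,\dots,2\lambda(u)\}$ uniformly. Among the items sending a $u$-chord to $t$, let $c$ be the $r$-th last in $\sigma$. Tag $t$ with $\mathrm{fixed}(c)$, and continue the walk from $c^+$.

*Phase 2.* A *state* consists of the placed prefix and the tags given so far. Let $c$ be the last placed item and let $s=c^+$. Call $s$ *new* if it is unplaced and untagged.

1. If some item is called, give $s$ a standard tag if it is new, and place the called item.
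2. If no item is called and $s$ is not new, jump.
3. If no item is called and $s$ is new, proceed as follows.

Let $\nu$ be the sub-probability law of the completed run if we tag $s$ free and jump. For such a run, let $y$ be the item placed just before $s$. Put $f=1/U_{ys}$ if $(y,s)$ is a chord and $f=0$ otherwise, and let $\Lambda=\int f\,d\nu$.

Call $s$ *overloaded* if, for some $u\in\mathcal U$, at least $\lambda(u)$ unplaced items send it a $u$-chord. There is an *alarm* if $s$ is overloaded or $(1+\Lambda)K>n$. Put

$$p=\begin{cases}L^{-2}&\text{if there is an alarm,}\\ L^{-2}(1+\Lambda)K/n&\text{otherwise.}\end{cases}$$

Rule 3 has three branches:

- *Continue*, with probability $1-2p$: place $s$.
- *Break*, with probability $p$: give $s$ a standard tag and jump.
- *Tilt*: complete the run according to the measure $\frac{p}{1+\Lambda}f\,d\nu$, whose mass is at most $p$.

The process stops on placing $n+1$, and outputs the resulting ranking if all items have been placed. It is well defined by induction on the number of unplaced items.

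**The tests.** Let $q_\sigma(\tau)$ be the probability that $G(\sigma,K(\sigma,\tau))$ outputs $\tau$. Let $U_\sigma(t)$ be the value of the $\sigma$-link into $t$. Call $t$ *clean in $\sigma$* if $U_\sigma(t)\le u_0$ and every back arc of $\sigma$ into $t$ has value above $u_0$. Define

$$R_\sigma(t)=\begin{cases}1&\text{if $t$ is clean in $\sigma$,}\\ L^5\max(1,nU_\sigma(t))&\text{otherwise,}\end{cases}$$

$$T(\sigma,\tau)=q_\sigma(\tau)\prod_{t\in A}\frac{U_\sigma(t)}{\kappa}\prod_{t\in D\setminus A}R_\sigma(t)\prod_{t\in B}\frac1{U_\tau(t)} .$$

A *schedule* for $(\sigma,\tau)$ assigns to each item of $D$ a tag, and a time in $\{0,\dots,n+1\}$ from which it carries that tag. For $s\notin D\cup\{0\}$, consider the state of $G(\sigma,K)$ whose prefix is the part of $\tau$ before $s$ and whose tags follow the schedule. There $s=c^+$ is new, so $\Lambda$ is defined whichever rule applies. Denote it by $\Lambda_s$.

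A ranking $\tau$ *passes* if it satisfies the following.

- **(T1)** For each $u\in\mathcal U$, each item receives fewer than $\lambda(u)$ back arcs of $\tau$ with value at most $u$.
- **(T2)** For each $\sigma$ near $\tau$ and each schedule, $\sum_{s\notin D\cup\{0\}}\min(1,\Lambda_sK/n)\le2L^2K$.
- **(T3)** For each $\sigma$ near $\tau$, $T(\tau,\sigma)\le L^{7K}/\delta$.

> **Algorithm 1: Screen-and-Duel**
>
> **Input:** the comparisons and $\delta$.
>
> Form a main sample of strength $2\ln(2/\kappa)$, and $J=\lceil\log_2(2n)\rceil$ small samples of strength $1/\ell$ each.
>
> **Screen.** Let $\mathcal F$ be the set of rankings that pass on the main sample.
>
> **Duel.** For $k=1,\dots,J$, use the $k$-th small sample to compute, for $\sigma\neq\tau$ in $\mathcal F$,
> $$V(\sigma,\tau)=\sum_{\text{links }(i,j)\text{ of }\sigma\text{ reversed by }\tau}\Big(\operatorname{sign}(X_{ij}-X_{ji})-\frac1{4\ell}\Big).$$
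> Simultaneously delete every $\sigma$ for which some $\tau\in\mathcal F$ has $K(\sigma,\tau)\ge2n/2^k$ and $V(\sigma,\tau)\le V(\tau,\sigma)$.
>
> **Output:** a remaining ranking, or an arbitrary one if none remains.

### 4.2. Convergence of Screen-and-Duel

The following is our main result.

**Theorem 4.** *Let $(\mu,\mathbf P)$ satisfy the chain condition at level $I$. If*

$$m\ \ge\ \frac{2\ln(n/\delta)+C\sqrt{\ln(n/\delta)}}{I},$$

*then with probability at least $1-\delta$, Algorithm 1 outputs the optimal ranking.*

The proof rests on two lemmas. The first shows that screening keeps the optimal ranking and leaves no near pair. The second is purely combinatorial. It shows that a family with no near pair is so small that very little further data identifies the optimal ranking within it.

**Lemma 5.**

1. *Under the chain condition, on a sample of strength $2\ln(2/\kappa)$, $\sigma^*$ passes with probability at least $1-\delta/4$.*
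2. *For any data, two near rankings cannot both satisfy (T1) and the instances of (T2) and (T3) concerning that pair.*

**Lemma 6.** *If a nonempty family $\mathcal F$ of rankings has no near pair, and all its pairs have $K(\sigma,\tau)\le K_*$, where $K_*>0$, then $\ln|\mathcal F|\le K_*L^{-1/4}$.*

Theorem 4 and Lemma 3 give the following bound in the parameters of Rajkumar and Agarwal.

**Corollary 7.** *Under the GLN condition with $\mu_{\min},\gamma>0$, exact recovery with probability $1-\delta$ is possible from $(\ell+C\sqrt\ell)/(\mu_{\min}\gamma^2)$ comparisons. The minima defining $\mu_{\min}$ and $\gamma$ in this bound may be restricted to adjacent pairs.*

### 4.3. Convergence of Polynomial-Time Algorithms

Algorithm 1 examines all rankings. The next algorithm does not, and it uses the values of Section 3 without truncation.

> **Algorithm 2: Greedy**
>
> **Input:** the matrix $\mathbf U$, a threshold $u$, and an integer $j$.
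>
> Place $0$, and repeat the following $n$ times. Let $c$ be the last placed item. An unplaced $d\in[n]$ is a *candidate* if $U_{cd}\le u$ and fewer than $j$ unplaced items $y\neq d$ have $U_{yd}\le u$. Place a candidate maximizing $\min_{y\ne d\text{ unplaced}}U_{yd}$. If there is no candidate, place any unplaced item of $[n]$. Break ties by label.
>
> **Output:** the order of placement.

**Theorem 8.** *Let $(\mu,\mathbf P)$ satisfy the chain condition at level $I$.*

1. *If $mI\ge2\ln(Cn^2\ell/\delta)$, then Algorithm 2 with $u=1/(2n)$ and $j=\lceil\log_2(8n/\delta)\rceil$ outputs $\sigma^*$ with probability at least $1-\delta$.*
2. *For each fixed $\epsilon\in(0,1]$ there is an algorithm, using a number of arithmetic operations polynomial in $n$, $m$ and $\ell$, with the following guarantee. If $n\ge n_0(\epsilon)$, $\delta\le1/n$ and $mI\ge(2+\epsilon)\ln(n/\delta)$, then it outputs $\sigma^*$ with probability at least $1-\delta$.*

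## 5. Tightness of Sample Complexity Bounds

The lower bound holds even if the algorithm is promised all the hypotheses of Rajkumar and Agarwal's theorem.

**Theorem 9.** *Let $0<I\le1/(3n)$. Suppose an algorithm using $m$ comparisons outputs the optimal ranking with probability at least $1-\delta$ for every $(\mu,\mathbf P)$ satisfying the chain condition at level $I$, the GLN condition, and $\mu_{\min},\gamma>0$. Then*

$$mI\ \ge\ 2\ell-C\big(\sqrt\ell+\ell/\sqrt n\big).$$

*If $n\to\infty$ and $I=o(n^{-2})$, then $mI\ge(2-o(1))\ell$ even when $\mu$ is known to be uniform.*

Thus, as $n\to\infty$, the minimax sample complexity is $(2+o(1))\ln(n/\delta)/I$, uniformly over $\delta\le\frac14$ and $I\le1/(3n)$. The restriction on $I$ is mild, since $I\le1/(n-1)$ always holds.

## 6. Conclusion

For acyclic preferences, the minimax cost of exact rank aggregation is determined by the adjacent pairs, with leading constant 2. The GLN condition does not lower this cost. The result is a minimax statement, and particular distributions can be easier. We reach the constant, up to any fixed $\epsilon$, in polynomial time when $\delta\le1/n$. For constant $\delta$, our polynomial-time guarantee is larger by a factor of two, and we leave open whether this factor can be removed.

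---

# Supplementary Material

## Proof of Lemma 1

Counts of different unordered pairs are independent, so it suffices to consider one forward arc $(i,j)$ within $[n]$. Let $a\ge b$ be the means of $X_{ij}$ and $X_{ji}$.

**Part 1.** Condition on $T$ and $\max(X_{ij},T/2)$, which determine $U_{ij}$. If $X_{ij}>T/2$, then $U_{ji}=1$. Otherwise, $X_{ji}$ is binomial with parameter at most $\frac12$, conditioned to be at least $T/2$. By monotonicity of the likelihood ratio, it is stochastically dominated by $Y$ conditioned on $Y\ge T/2$. Hence $\Pr(U_{ji}\le u)\le u$ under the conditioning.

**Part 2.** Since $\Pr(Y\ge T/2\mid T)\ge\frac12$, for every $z\ge1$ we have

$$\mathbf E[U_{ij}]\le2\,\mathbf E[z^{Y-X_{ij}}]=2\exp\big(\tfrac12(a/z+bz-a-b)\big).$$

Take $z=\sqrt{a/b}$, or let $z\to\infty$ if $b=0$. On a link, $(\sqrt a-\sqrt b)^2\ge h$, which gives the bound.

**Part 3.** The mean of the sign equals the total variation distance between the laws of $(X_{ij},X_{ji})$ and $(X_{ji},X_{ij})$. This is at least one minus their Hellinger affinity, which is $e^{-(\sqrt a-\sqrt b)^2}$. Reversing the arc negates the mean. □

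## Proof of Lemma 3

The difference $\mathrm{er}[\sigma]-\mathrm{er}[\sigma^*]$ is the sum of $|w_{ij}-w_{ji}|$ over the pairs that $\sigma$ and $\sigma^*$ order differently. Any $\sigma\ne\sigma^*$ reverses an adjacent pair of $\sigma^*$, so this sum is positive.

Under GLN with $\gamma>0$, sorting by decreasing $\sum_k\alpha_kP_{ki}$ agrees with every pairwise majority. Moreover,

$$I_{ij}=\mu_{ij}\big(1-2\sqrt{P_{ij}P_{ji}}\big)\ge2\mu_{ij}(P_{ij}-\tfrac12)^2.$$

For the converse, solve $\sum_k\alpha_kP_{ki}=-\sigma^*(i)$ for $\boldsymbol\alpha$. □

## Proof of Theorem 4

The strengths sum to $2\ln(2/\kappa)+J/\ell\le2\ell+C\sqrt\ell$, so the samples can be formed. By Lemma 5, screening leaves no near pair, and it keeps $\sigma^*$ with probability at least $1-\delta/4$.

Before round $k$, all pairs in $\mathcal F$ have $K\le K_k:=4n/2^k$. This holds for $k=1$, and round $k$ deletes a member of every pair with $K\ge K_k/2$. At most one ranking therefore survives round $J$.

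Condition on the data used before round $k$, and suppose that $\sigma^*\in\mathcal F$ and $|\mathcal F|\ge2$. Lemma 6 gives $\ln|\mathcal F|\le K_kL^{-1/4}$, and hence $K_k\ge L^{1/4}\ln2$.

Fix $\tau\in\mathcal F$ with $K=K(\sigma^*,\tau)\ge K_k/2$. By Lemma 1(3) and $1-e^{-1/\ell}\ge1/(2\ell)$, the difference $V(\sigma^*,\tau)-V(\tau,\sigma^*)$ has mean at least $K/(4\ell)$. Grouped by unordered pairs, it is a sum of at most $K$ independent terms, each with range of length at most 4. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-K/(128\ell^2)}$.

So round $k$ deletes $\sigma^*$ with probability at most

$$\exp\Big(K_kL^{-1/4}-\frac{K_k}{256\ell^2}\Big)\le\exp\Big(-\frac{K_k}{512\ell^2}\Big)\le\frac{\delta}{4J}.$$

The total error in the Poisson model is at most $\delta/2$. □

## Proof of Lemma 5

### Part 1

After truncation, Lemma 1(1) still holds, and links of $\sigma^*$ have mean value at most $2\kappa$. Given the forward values, every back arc satisfies

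$$\mathbf E[1/U]\le1+\ln(1/\kappa)\le\sqrt L.\tag{1}$$

**Test (T1).** A given item and level $u$ violate the test with probability at most $(enu/\lambda(u))^{\lambda(u)}\le e^{-L}$. The sum over items and levels is at most $\delta/16$.

**Test (T2).** Put $\tau=\sigma^*$, and fix a near $\sigma$ and a schedule. Condition on the forward values of $\tau$. Reveal its back arcs grouped by head, from the last item of $\tau$ to the first.

From any state onwards, Phase 2 reads only arcs into unplaced items that are not tagged free. So the law $\nu$ defining $\Lambda_s$ depends only on arcs into items after $s$ in $\tau$. It is therefore known before the back arcs into $s$ are revealed. We have

$$\Lambda_s=\sum_y\frac{\nu(y\text{ is placed just before }s)}{U_{ys}},$$

where $y$ ranges over the unplaced items for which $(y,s)$ is a chord of $\sigma$. Each such arc is a back arc of $\tau$. By (1), the conditional mean of $Z_s=\min(1,\Lambda_sK/n)$ is at most $\sqrt L\,K/n$. Since $e^z\le1+2z$ on $[0,1]$, successive conditioning gives

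$$\mathbf E\exp\Big(\sum_sZ_s\Big)\le e^{4\sqrt LK}.$$

For a given $K$, the ranking $\sigma$ and the schedule are specified by at most $LK$ entries of the form (item, $\sigma$-predecessor, tag, time). There are at most $e^{L^2K}$ such specifications. By Markov's inequality, the test fails with probability at most

$$\sum_{K\ge2}e^{L^2K}\,e^{-2L^2K+4\sqrt LK}\le\delta/16.$$

**Test (T3).** Put $\sigma=\sigma^*$ and condition on its chord values. This fixes $q_\sigma$. For each $K$, the sum of $q_\sigma(\tau)$ over all $\tau$ with $K(\sigma,\tau)=K$ is at most 1.

Group the other factors of $T(\sigma,\tau)$ by the item $t\in D$. The factor of $t$ depends only on the link and the back arcs of $\sigma$ into $t$. First integrate over the back arcs, using Lemma 1(1) and (1) to bound each factor's conditional mean by a function of $U_\sigma(t)$ alone. Then integrate over the independent links. The mean of the product is at most the product of the following bounds:

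- $2\sqrt L$ for $t\in A$;
- $L^5(1+2n\kappa)\sqrt L\le2L^{11/2}$ for $t\in B\setminus A$, using $R_\sigma(t)\le L^5(1+nU_\sigma(t))$;
- $1+L^5(2\kappa/u_0+nu_0+2n\kappa)\le1+1/L$ for every other $t\in D$.

When $N\le LK$, this product is at most $(2eL^{11/2})^K\le L^{6K}$. By Markov's inequality, the test fails with probability at most $\delta\sum_{K\ge2}L^{-K}\le\delta/16$. This proves Part 1.

### Part 2

Suppose the near rankings $\sigma$ and $\tau$ both satisfy the stated tests. For $t\in D$, let $\phi(t)$ be the $\sigma$-successor of the $\tau$-predecessor of $t$. This is a permutation of $D$, and exchanging $\sigma$ and $\tau$ replaces it by $\phi^{-1}$.

A *$(\sigma,\tau)$-thread of length $j\ge1$* is a sequence $t_0,\dots,t_j$ with $t_i=\phi(t_{i-1})$ such that:

- $t_0\in B$, $\ t_j\in B\setminus A$, and $t_1,\dots,t_{j-1}\notin A\cup B$;
- for $1\le i\le j$, the item $t_i$ is not overloaded in $G(\sigma,K)$ when the placed items are the prefix of $\tau$ ending at the $\sigma$-predecessor of $t_i$.

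Distinct threads have distinct first items and disjoint sets $\{t_1,\dots,t_j\}$. A thread is *short* if $L^{2j}\le n/K$. Give each thread the weight $\max(1,L^{-2j}n/K)$, and let $\Gamma(\sigma,\tau)$ be the product of these weights. We will prove that

$$q_\sigma(\tau)\prod_{t\in D\setminus B}R_\tau(t)\ \ge\ C^{-K}L^{-6|B|}\Big(\frac Kn\Big)^{|A|}K^{-|B|}\,\frac{\Gamma(\tau,\sigma)}{\Gamma(\sigma,\tau)},\tag{2}$$

where $C$ does not depend on $C_0$.

Multiply (2) by its counterpart with $\sigma$ and $\tau$ exchanged. The factors $\Gamma$ cancel, and the right side is at least $(nL^7)^{-K}$. Since $K\ge2$,

$$T(\sigma,\tau)\,T(\tau,\sigma)\ge(n\kappa L^7)^{-K}=(L^{15}/\delta)^K>L^{14K}/\delta^2 .$$

This contradicts (T3).

To prove (2), we exhibit one run of $G(\sigma,K)$ that outputs $\tau$. It tags exactly the items of $D$, which is allowed because $N\le\min(LK,K^2)$.

**Correct standard tags.** For $t\in B$, the correct tag is free, which has probability $1/(2L)$.

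For $t\in D\setminus B$, the $\tau$-link $(c,t)$ is a chord of $\sigma$. Let $u_t$ be the least level in $\mathcal U$ that is at least $U_\tau(t)$. Then

$$\lambda(u_t)\le4L\max(1,nU_\tau(t)).\tag{3}$$

Let $r$ be the number of items after $c$ in $\tau$ that send a $u_t$-chord of $\sigma$ to $t$. The correct tag is $\mathrm{count}(u_t,r)$. Along $\tau$, it calls $t$ exactly when $c$ is the last placed item.

These $r$ arcs are back arcs of $\tau$, so $r+1\le\lambda(u_t)$ by (T1). If $t$ is clean in $\tau$, then $(u_t,r)=(u_0,0)$. Together with (3), this shows that the correct tag always has probability at least $(1-1/L)/R_\tau(t)$.

**Phase 1 of the run.** Consider a short $(\tau,\sigma)$-thread $t_0,\dots,t_j$. Here $t_0,t_j\in A$, the items $t_1,\dots,t_j$ are not in $B$, and $t_{i-1}=\phi(t_i)$. We let a walk visit $t_j,\dots,t_1$, fixing each to its $\tau$-predecessor. The walk then arrives at $t_0$.

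To bound the probability of one such step, let $(c,t)$ be the $\tau$-link in question. Consider the $u_t$-chords $(y,t)$ of $\sigma$ with $y$ after $c$ in $\sigma$. Each is either a chord or a back arc of $\tau$. Fewer than $\lambda(u_t)$ are chords of $\tau$, by the overload condition in the definition of a $(\tau,\sigma)$-thread. Fewer than $\lambda(u_t)$ are back arcs of $\tau$, by (T1). So $c$ is among the last $2\lambda(u_t)$ choices, and by (3) the step has probability at least

$$\frac1{4|\mathcal U|\lambda(u_t)}\ge\frac{L^{-2}}{R_\tau(t)}.$$

If $t_0$ is the final item of another short $(\tau,\sigma)$-thread, the walk continues along that thread. Otherwise it gives $t_0$ its correct standard tag and stops. Every step moves strictly earlier in $\sigma$, so these threads cannot close into a cycle.

As seeds, take the items of $A$ that are not the item $t_0$ of a short $(\tau,\sigma)$-thread. A seed that is not the final item of such a thread receives its correct standard tag at once. In this way all of $A$ is tagged, and no item is tagged twice.

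Each short thread saves one seed and costs $L^{-2j}$. Also $(1-K/(4n))^n\ge e^{-K/2}$. Apart from standard tags and the factors $1/R_\tau(t)$ of fixed tags, Phase 1 therefore contributes at least

$$C^{-K}(K/n)^{|A|}\,\Gamma(\tau,\sigma).\tag{4}$$

**Phase 2 of the run.** Suppose the prefix of $\tau$ ending at $c$ has been placed, and let $s=c^+$.

If $s\notin D$, then $s$ is new, nothing is called, and we continue. By (T1) for $\tau$, the item $s$ is not overloaded. Hence

$$p\le L^{-2}\big(K/n+\min(1,\Lambda_sK/n)\big).$$

By (T2), applied to the schedule of this run, these values of $p$ sum to at most $3K$. All such steps together contribute at least $e^{-12K}$.

If $s\in D$, the next item of $\tau$ is $t=\phi^{-1}(s)$. This item is already tagged. Indeed, if it was not tagged in Phase 1, then $t\notin A$, so its $\sigma$-predecessor came before $c$ and it was tagged at that step. We place $t$ by rule 1 if its tag is not free, and by a jump otherwise.

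If $s$ was not tagged in Phase 1, then $s\notin A$ and $s$ is new. We tag it according to four cases.

- **(a)** $t$ is not free. Rule 1 gives $s$ its correct standard tag.
- **(b)** $t$ is free and there is an alarm. We break and give $s$ its correct standard tag. The break contributes $L^{-2}$.
- **(c)** $t$ is free, there is no alarm, and $s\in B$. We do the same. The break contributes at least $L^{-2}K/n$.
- **(d)** $t$ is free, there is no alarm, and $s\notin B$. We tilt.

In case (d), the completed run has $f=1/U_\tau(s)$. The tilt and the later jump that places $s$ together contribute

$$\frac{L^{-2}K}{n\,U_\tau(s)}\cdot\frac1{LK}=\frac1{L^3nU_\tau(s)}\ge\frac{L^2}{R_\tau(s)}.\tag{5}$$

The free items are exactly those of $B$ and those of type (d). From an item $s$ of type (b) or (c), apply $\phi^{-1}$ repeatedly until first reaching an item $t_0$ not of type (d). This item is free, so $t_0\in B$. It determines $s$, as the first subsequent item under $\phi$ that is not of type (d). So at most $|B|$ items have type (b) or (c).

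If $s$ has type (c), the sequence $t_0,\dots,t_j=s$ is a $(\sigma,\tau)$-thread, because there was no alarm at $t_1,\dots,t_j$. Combine its factor $K/n$ with the surplus $L^2$ in (5) from each of its $j-1$ interior items. The result is $L^{2(j-1)}K/n$, which is at least $L^{-2}$ divided by the weight of the thread. All weights are at least 1. Hence the breaks and the surpluses together contribute at least

$$L^{-4|B|}/\Gamma(\sigma,\tau).\tag{6}$$

**Collecting the factors.** Each $t\in B$ contributes $1/(2L)$ for its tag and $1/(LK)$ for its jump. Each $t\in D\setminus B$ contributes $1/R_\tau(t)$ exactly once, through a standard tag, a fixed tag, or (5). The factors $1-1/L$ multiply to at least $e^{-2K}$, since $N\le LK$. Multiplying these by $e^{-12K}$, (4) and (6) gives (2). □

## Proof of Lemma 6

The proof uses the following halving statement.

**Lemma 10.** *Let $k\ge1$ and $M\ge L$ be real numbers. Suppose all pairs in a family of rankings have $K\le k$ and $N\le kM$. Then the family can be split into at most $\exp(Ck\ell^3/\sqrt L)$ classes, within each of which all pairs have $N\le kM/2$.*

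*Proof.* For two rankings, the displacement $\tau(x)-\sigma(x)$ is constant on each block. Call a class *$(\Delta,z)$-tight* if, for any two members, at most $z$ blocks have absolute displacement greater than $\Delta$. Put $b=M^{1/4}$ and $r=\lceil M^{3/4}\rceil$.

We first show that a $(\Delta,z)$-tight class splits into at most $\exp(Ck\ell^2/\sqrt L)$ classes that are $(\Delta/b,\,2z+10kr)$-tight. Fix a member $\pi$ of the class.

*Assigning records.* For each member $\tau$, consider the blocks, rows and columns of $(\pi,\tau)$, and let $d=\tau-\pi$. (If $\tau=\pi$, there is one of each.) Call a block *tame* if $|d|\le\Delta$ on it.

Along each row, $d$ is nondecreasing. Group the tame blocks of each row by the value of $\lfloor bd/\Delta\rfloor$. Divide each group into as few *pieces* as possible, each consisting of at most $r$ consecutive blocks. The number of pieces is at most

$$3bk+(kM+1)/r\le5bk.$$

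Select each piece independently with probability $4\ell/r$, and call its blocks selected. The blocks of a column lie in different rows, so its tame blocks are selected independently. By a union bound, with probability greater than $\frac12$, every $r$ successive tame blocks of every column include a selected one. By Markov's inequality, with probability at least $\frac12$, at most $40k\ell/\sqrt M$ pieces are selected. Fix a selection with both properties.

The *record* of $\tau$ lists, for each selected piece, its first item, its last item, and the value $d_0$ of $d$ at its first item. There are at most $\exp(Ck\ell^2/\sqrt L)$ possible records. Split the class by record.

*Comparing members with equal records.* Let $\tau$ and $\tau'$ have the same record. On each selected piece, both $\tau-\pi$ and $\tau'-\pi$ lie in $[d_0,d_0+\Delta/b)$. Hence $|\tau'-\tau|<\Delta/b$ there.

Along $\tau$, the function $\tau'-\tau$ is nondecreasing, except across the at most $k$ links of $\tau$ that $\tau'$ reverses. Cut the columns of $(\pi,\tau)$ at these links, and discard the at most $k$ blocks that contain one. This leaves at most $2k$ stretches of consecutive blocks, and $\tau'-\tau$ is monotone on each.

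Within a stretch, monotonicity gives $|\tau'-\tau|<\Delta/b$ from the first selected block through the last. The rest of the stretch contains fewer than $2r$ tame blocks, and this also holds if it has no selected block. Therefore at most $z+k+4kr\le z+5kr$ blocks of $(\pi,\tau)$ contain an item with $|\tau'-\tau|>\Delta/b$. By symmetry, the same holds for $(\pi,\tau')$.

The first item of a block of $(\tau,\tau')$ is also the first item of a block of $(\pi,\tau)$ or of $(\pi,\tau')$. So the new classes are $(\Delta/b,\,2z+10kr)$-tight.

*Iterating.* The whole family is $(n,0)$-tight. After $j=\lfloor\ln n/\ln b\rfloor+1\le C\ell$ rounds, we have $\Delta<1$ and $z\le10kr2^j$. Two consecutive blocks cannot both have displacement zero, since the link between them would then be common to the two rankings. Hence, within each final class,

$$N\le2z\le40kM^{3/4}2^j.$$

Finally, $2^j\le2e^{4\sqrt\ell/C_0}\le L^{1/4}/80$, so $N\le kM/2$. □

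*Proof of Lemma 6.* Consider a subfamily of $\mathcal F$ in which all pairs have $N\le N'$. It has no near pair, so all its pairs have $K\le k:=\min(K_*,N'/L)$. If $k<1$, it has at most one member. Otherwise, Lemma 10 applies with $M=N'/k$.

Start from $N'=n+1$ and halve $O(\ell)$ times. This splits $\mathcal F$ into singletons, so

$$\ln|\mathcal F|\le CK_*\ell^4/\sqrt L\le K_*L^{-1/4}.\qquad\square$$

## Proof of Theorem 8

For the analysis, relabel the items so that $\sigma^*$ is the identity. For a sample of strength $h$, put $\eta=2e^{-h/2}$.

Let $\Pi$ be the set of pairs $s<d$ in $[n]$ such that $(s-1,d)$ is a $u$-chord and fewer than $j$ items $y\ge s$ send a $u$-chord to $d$. This set depends only on the chord values. Each $d$ is the second entry of at most $j$ pairs, so $|\Pi|\le jn$.

Call $(s,d)\in\Pi$ *bad* if $\min_{y>s}U_{ys}\le U_{d-1,d}$. A *matching* is a set of pairs with distinct first entries and distinct second entries. Lemma 1 and union bounds give, for every $i\ge1$,

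$$\begin{aligned}
\Pr(\text{at least $i$ links have value above }u)&\le(n\eta/u)^i,\\
\Pr(\text{some item receives at least $j$ back arcs of value at most }u)&\le n(nu)^j,\\
\Pr(\text{there is a matching of $i$ bad pairs})&\le(jn^2\eta)^i.
\end{aligned}\tag{7}$$

For the last line, condition on the forward values. The pairs of a matching are then bad independently, with probabilities at most $nU_{d-1,d}$. Now average over the distinct links $(d-1,d)$.

Suppose the second event in (7) does not occur. If the rule is given the prefix $0,\dots,s-1$ and does not choose $s$, then either $U_{s-1,s}>u$, or $s$ is a candidate and some candidate $d>s$ is chosen. In the latter case $(s,d)\in\Pi$, and

$$\min_{y>s}U_{ys}\le\min_{y\ge s,\,y\ne d}U_{yd}\le U_{d-1,d},$$

so $(s,d)$ is bad.

**Part 1.** Take $i=1$ in (7). The error in the Poisson model is at most $(j+2)n^2\eta+\delta/8$, which is at most $\delta/2$ for the stated $m$.

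**Part 2.** Form a main sample of strength $(2+\epsilon/2)\ell$ and a validation sample of strength $\epsilon\ell/2$. For large $n$, the first strength exceeds $2\ln(2/\kappa)$. The algorithm has three steps.

*List.* On the main sample, take $u=\sqrt\eta$ and $j=\lceil24/\epsilon\rceil$. List all rankings obtained by overriding the choice of Algorithm 2 in at most $2j^2$ steps. Since $\delta\le1/n$, we have $n^2\le e^\ell$. So the list has at most $(n^2+1)^{2j^2}\le e^{3j^2\ell}$ members, and $nu\le\sqrt2e^{-\epsilon\ell/8}$.

With $i=j$, all three probabilities in (7) are $o(\delta)$. Outside these events, a maximal matching of bad pairs has fewer than $j$ members, so fewer than $j^2$ items are first entries of bad pairs. The rule then errs on fewer than $j+j^2$ prefixes of $\sigma^*$. Hence $\sigma^*$ is listed.

*Screen.* Put $K_0=\lceil100j^2/\epsilon\rceil$. Apply (T1) to each listed ranking, together with the instances of (T2) and (T3) that have $K\le K_0$. For large $n$, every pair with $K\le K_0$ is near, because $N\le K^2\le LK$. By Lemma 5, $\sigma^*$ passes with probability at least $1-\delta/4$, and any two survivors have $K>K_0$.

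These tests take polynomially many operations. A run of $G(\sigma,K)$ with $K\le K_0$ gives at most $K_0^2$ tags and takes the branch *continue* at all but $O(K_0^2)$ steps. So there are polynomially many runs, states, competing rankings and schedules. The quantities $\Lambda$ and $q_\sigma$ can be computed by backward recursion over the states.

*Vote.* Put $v=\sqrt2e^{-\epsilon\ell/8}$. For two survivors, each reversed link votes for its own ranking if its validation value is at most $v$, and for the other ranking otherwise. Output a survivor that has a strict majority against every other survivor, or an arbitrary ranking if there is none.

By Lemma 1, in a contest involving $\sigma^*$, any $i$ specified votes all go against $\sigma^*$ with probability at most $v^i$. So $\sigma^*$ fails to win a given contest with probability at most $2^Kv^{K/2}\le e^{-\epsilon\ell K/20}$, for large $n$. The sum over survivors is at most $e^{3j^2\ell-5j^2\ell}=o(\delta)$.

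The total error in the Poisson model is therefore at most $\delta/2$. □

## Proof of Theorem 9

**The instances.** Put $I'=(1+1/n)I$ and $g=\lfloor n/3\rfloor$. Arrange $g$ triples in a fixed order, followed by the leftover items. Within each triple $\{x,y,z\}$, allow the two orders $x,y,z$ and $y,z,x$. This gives $2^g$ rankings.

Take $a,b\ge0$ with $\sqrt a-\sqrt b=\sqrt{I'}$, take $c>0$, and set:

| Order | $(w_{xy},w_{yx})$ | $(w_{zx},w_{xz})$ |
|---|---|---|
| $x,y,z$ | $(a,b)$ | $(c,c)$ |
| $y,z,x$ | $(c,c)$ | $(a,b)$ |

Every other pair is ordered in the same way by all $2^g$ rankings, and will have the same weights in all instances.

For the first claim, take $a=I'$, $b=0$ and $c=I'/4$. Give weights $(a,0)$ to each other pair that is adjacent in at least one of the rankings, and zero to the rest. The total is at most $6.5\,gI'\le1$. Add the remaining mass to $w_{yz}$ in the first triple.

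For the second claim, take $a+b=2c=1/\binom n2$, and give weights $(a,b)$ to all other pairs.

Put $\rho=(\sqrt a-\sqrt c)^2+(\sqrt b-\sqrt c)^2$. In the first case, $\rho=I'/2$. In the second, $c=\frac14(\sqrt a+\sqrt b)^2+I'/4$ and $I'=o(c)$, so $\rho=(1+o(1))I/2$.

**Reduction to GLN.** Each instance is a limit of instances that have all $\mu_{ij}>0$, strict majorities agreeing with the same ranking, adjacent information at least $I$, and invertible $\mathbf P$. Invertibility can be arranged because $\det\mathbf P$ is a polynomial in $(P_{ij})_{i<j}$ that is nonzero when all these entries equal $\frac12$. In the uniform case, only $\mathbf P$ needs to be perturbed.

By Lemma 3, the approximating instances satisfy GLN. For fixed $m$, the probability of outputting a given ranking is continuous in $w$. So the algorithm succeeds with probability at least $1-\delta$ on all $2^g$ instances.

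**Testing one triple.** Put $m'=m+2\sqrt{m\ell}+2\ell$. A $\mathrm{Poisson}(m')$ variable is less than $m$ with probability at most $e^{-(m'-m)^2/(2m')}\le\delta$. So there is an algorithm with error at most $2\delta$ for independent Poisson counts with means $m'w_{ij}$.

Let $Q_0$ and $Q_1$ be the two laws of the four counts in the table. Then $\sqrt{Q_0Q_1}=e^{-m'\rho}Q_*$, where $Q_*$ is the product Poisson law with the geometric means of the parameters. Under $Q_*$, the log-likelihood ratio is

$$Z=(X_{xy}-X_{zx})\ln(a/c)+(X_{yx}-X_{xz})\ln(b/c),$$

with the second term absent if $b=0$. It has mean zero. Since $\sqrt{st}\,\ln^2(s/t)\le4(\sqrt s-\sqrt t)^2$ for $s,t>0$, its variance is at most $8m'\rho$. By Jensen's inequality, the Bayes error for one triple is

$$\beta=\tfrac12e^{-m'\rho}\,\mathbf E_{Q_*}\big[e^{-|Z|/2}\big]\ge\tfrac12\exp\big(-m'\rho-\sqrt{2m'\rho}\big).$$

**Combining the triples.** Under the uniform prior on the $2^g$ instances, the triples are independent testing problems. So $1-2\delta\le(1-\beta)^g$, which gives $g\beta\le4\delta$. It follows that

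$$m'\rho\ge\ell-C\sqrt\ell.$$

We may assume that $mI\le2\ell$. Since $I\le1/(3n)$, we then have $m'I\le mI+C\ell/\sqrt n$. Substituting the two values of $\rho$ proves both claims. □
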